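\documentclass{elsart}
\usepackage{amsmath,amssymb}
\usepackage{theorem}

\def\K{\ensuremath{\mathbb{K}}}
\def\Z{\ensuremath{\mathbb{Z}}}
\def\N{\ensuremath{\mathbb{N}}}
\def\E{\textsf{Expand}}
\def\D{\textsf{Decomp}}
\def\T{\textsf{Table}}
\def\So{\textsf{Solve}}
\def\Ot{\widetilde{O}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\def\proof{\textsc{Proof.} }
\def\foorp{\hfill$\square$}

\begin{document}

\begin{frontmatter}
\title{Subquadratic Conversion Algorithms \\ for Recurrences in Two Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider polynomial bases generated by a recurrence of bounded length
whose coefficients are differential operators of bounded order and degree,
varying arbitrarily with the index. We show that conversions to and from
the monomial basis in size $N$ take $O(N^{1.69})$ operations over any field.
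This follows from an algorithm that reaches the last row of an $N\times N$
table without filling the table. It applies to every linear recurrence of
bounded range whose coefficients are polynomials of bounded degree in the
column index. For rational coefficients with no pole in the table, the cost
is $O(N^{1.8})$. In characteristic zero, we also obtain a power saving for
tables on a box with any fixed number of indices.
\end{abstract}

\maketitle
\end{frontmatter}


\section{Introduction}

Fix a field $\K$ and an integer $\rho\ge 1$. Let $(F_n)$ be the sequence in
$\K[x]$ given by $F_n=0$ for $n<0$, $F_0=1$ and, for $n\ge1$,
\begin{equation}\label{eq:diff}
F_n=\sum_{i=1}^{\rho}L_{n,i}(F_{n-i}),\qquad
L_{n,i}=\sum_{a,b=0}^{\rho}\ell_{n,i,a,b}\;x^a\frac{d^b}{dx^b}.
\end{equation}
The scalars $\ell_{n,i,a,b}\in\K$ are part of the input and may vary
arbitrarily with $n$. We assume that $\deg F_n=n$ for all $n\ge0$.

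Orthogonal polynomials satisfy such a recurrence, without derivatives. With
derivatives, one gets many families of enumerative combinatorics. An example
is $F_n=(1+nx)F_{n-1}+x(1-x)F_{n-1}'$, which defines the Eulerian
polynomials. More generally, \eqref{eq:diff} covers all the triangles of
Graham, Knuth and Patashnik~\cite[Problem~6.94]{GKP} with non-zero diagonal.
We address the two questions that Bostan, Salvy and Schost~\cite{BSS} treat
for orthogonal polynomials.

\medskip
\begin{description}
\item[Expansion Problem ($\E_N$).] From $\alpha_0,\dots,\alpha_{N-1}\in\K$,
find the monomial coefficients of $\sum_{n<N}\alpha_nF_n$.
\item[Decomposition Problem ($\D_N$).] From the monomial coefficients of a
polynomial of degree less than $N$, find its coordinates $\alpha_n$ in the
basis $(F_n)$.
\end{description}

\medskip
Costs are numbers of operations in $\K$. The notation $\Ot$ hides
logarithmic factors, and implied constants may depend on $\rho$. We let
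$\omega\in[2,3]$ be any number such that $\nu\times\nu$ matrices can be
multiplied in $O(\nu^\omega)$ operations; $\omega=2.372$ is
admissible~\cite{ADVXXZ}. Listing the coefficients of all the $F_n$ solves
both problems in $O(N^2)$ operations.

\begin{Theorem}\label{thm:conv}
Over any field, Problems \emph{$\E_N$} and \emph{$\D_N$} for the
recurrence~\eqref{eq:diff} can be solved in $\Ot(N^{(\omega+1)/2})$
operations.
\end{Theorem}

The coefficients of the $F_n$ obey a recurrence in two indices, and our main
result concerns such recurrences in general. Fix a further integer $e\ge1$.
A \emph{table of size $N$} is a family of vectors $T_n(k)\in\K^e$, with
$n\le N$ and $k\in\Z$, such that
\begin{equation}\label{eq:table}
g_n(k)\,T_n(k)=\sum_{i=1}^{\rho}\sum_{j=-\rho}^{\rho}C_{n,i,j}(k)\,T_{n-i}(k+j)
\qquad(1\le n\le N,\ k\in I_n).
\end{equation}
The data are subject to the following conditions.
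\begin{itemize}
\item Each $I_n=[\lambda_n,\mu_n]$ is an interval of integers contained in
$[0,N]$, possibly empty. The sequences $(\lambda_n)$ and $(\mu_n)$ are
\emph{paths}, that is, integer sequences whose consecutive terms differ by
at most $\rho$.
\item The polynomials $g_n\in\K[X]$ and $C_{n,i,j}\in\K[X]^{e\times e}$ have
degree at most $\rho$, and $g_n(k)\ne0$ for $k\in I_n$. They may vary
arbitrarily with $n$.
\end{itemize}
The vectors $T_n(k)$ with $n\le0$ or $k\notin I_n$ are the \emph{initial
values}. They are arbitrary, and only $O(N)$ of them occur
in~\eqref{eq:table}. By row $n$ we mean $(T_n(k))_{k\in I_n}$.

\medskip
\begin{description}
\item[Table Problem ($\T_N$).] From the recurrence, the initial values that
occur in it and a path $(\kappa_n)$, find the last $\rho$ rows, together
with all the $T_n(\kappa_n)$ such that $\kappa_n\in I_n$.
\end{description}

\medskip
The input and the output have size $O(N)$, whereas the table may have about
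$N^2$ cells.

\begin{Theorem}\label{thm:table}
For fixed $\rho$ and $e$, and over any field, Problem \emph{$\T_N$} can be
solved in $\Ot(N^{(\omega+1)/2})$ operations if $g_n=1$ for all $n$, and in
$\Ot(N^{1+\omega/3})$ operations in general.
\end{Theorem}

These exponents are less than $2$ whenever $\omega<3$. For $\omega=2.372$,
they are less than $1.69$ and $1.8$. No closed form, holonomy or
orthogonality is required. For instance, consider a two-colour P\'olya urn
with a non-negative replacement matrix, balanced or not. The probability of
$k$ white draws out of $n$, divided by the number of balls in that state,
satisfies~\eqref{eq:table}. The law after $N$ draws is thus obtained in
$O(N^{1.8})$ operations.

Section~\ref{sec:dim} shows that in characteristic zero, a power of $N$ can
be saved for tables on a box in any fixed dimension.
Section~\ref{sec:lower} gives two limitations. In characteristic zero, an
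exponent $\gamma$ for the case $g_n=1$ gives the exponent $2\gamma$ for
matrix multiplication. And if the dependence on $k$ is also allowed to be
arbitrary, then no power saving is possible over prime fields, unless the
Strong Exponential Time Hypothesis fails.

\paragraph*{Previous work.}
For orthogonal polynomials, nearly linear time algorithms for expansion and
its transpose go back to~\cite{DHR,PST}, and~\cite{BSS} treats both
conversions over any field. These algorithms form a subproduct tree of
transition matrices. De~Sa, Gu, Puttagunta, R\'e and Rudra~\cite{DGPRR}
extend this approach to longer recurrences, including some whose
coefficients are polynomials in one fixed matrix. In all these cases, the
product of $r$ steps is described by $O(r)$ scalars. For~\eqref{eq:diff},
such a product has order and degree proportional to $r$, so the root of the
tree already has quadratic size.

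Families with a generating series of a suitable shape admit nearly linear
time conversions~\cite{BSS2}, and some special cases of~\eqref{eq:diff} are
best handled that way. Tables whose coefficients are constant can be
computed quickly using Fourier transforms~\cite{ACDGGZ}. For general
recurrences~\eqref{eq:diff} or~\eqref{eq:table}, we know of no earlier
algorithm with an exponent less than $2$, even to compute the single
polynomial $F_N$.

For recurrences in \emph{one} index with polynomial coefficients, the $N$-th
term can be computed in $\Ot(\sqrt N)$ operations. This is the baby steps,
giant steps method of Chudnovsky and Chudnovsky~\cite{ChCh}, which extends
Strassen's algorithm for factorials~\cite{Strassen} and was refined
in~\cite{BGS}. Theorem~\ref{thm:table} is a counterpart of this result for
two indices.

Our other source is the multiplication of differential operators. Van der
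Hoeven~\cite{Hoeven} multiplies two operators of order and degree $r$ by
multiplying their matrices on a window of size $O(r)$; see also~\cite{BBH}.
Bostan, Chyzak and Le~Roux~\cite{BCL} give the converse reduction, in
characteristic zero. Propositions~\ref{prop:band} and~\ref{prop:mm} below
adapt these two ideas to the action of an operator on a single long vector.

\paragraph*{Main ideas.}
We advance through the table $r$ rows at a time. Away from the boundary, a
giant step multiplies a vector of length $N$ by a band matrix $M$ of width
$O(r)$. This matrix has about $Nr$ entries, so writing it down would cost as
much as filling the $r$ rows. However, when $g_n=1$, each diagonal of $M$ is
a polynomial of degree $O(r)$ in the position.

Cut the vector into about $N/r$ blocks. A block at position $t$ has to be
multiplied by a small matrix $M(t)$, which is a window on $M$. These
matrices differ from block to block, so fast matrix multiplication does not
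apply directly. We therefore interpolate the blocks by a vector of
polynomials $v(t)$. Then $M(t)v(t)$ is a polynomial in $t$ of degree
$O(r+N/r)$, and it can be recovered from its values at any set of that many
points. We choose \emph{consecutive} integers. The corresponding windows
overlap, and $r$ of them fit into one matrix of size $O(r)$. For
$r\approx\sqrt N$, a giant step reduces to $O(1)$ products of matrices of
size $r$, and it reads only $O(r)$ rows of $M$. Those rows are computed by
a subproduct tree.

Expansion is a table problem with one more component. For decomposition,
\cite{BSS} relies on the Favard-Shohat theorem, which has no analogue for
general recurrences~\eqref{eq:diff}. We use instead the fact that a diagonal
block of the conversion matrix is determined by a table of comparable size.


\section{Band Matrices with Polynomial Diagonals}\label{sec:band}

Intervals are intervals of integers, and an integer at which a polynomial is
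evaluated stands for its image in $\K$. We use the fact that, over any
field, evaluation and interpolation in degree less than $m$ at $m$ points
take $\Ot(m)$ operations~\cite[Chap.~10]{GaGe}.

Let $J=[a,a+\ell)$ and $1\le b\le\delta$, and let $P_{-b},\dots,P_b$ be
polynomials in $\K[X]$ of degree at most $\delta$. Let $M$ be the matrix
with rows indexed by $J$ and columns indexed by $[a-b,a+\ell+b)$ such that
$$(Mf)(k)=\sum_{j=-b}^{b}P_j(k)\,f(k+j)\qquad(k\in J).$$
The coefficients of the $P_j$ are not needed in the following result.

\begin{Proposition}\label{prop:band}
Put $m=\delta+\lceil\ell/b\rceil$. Given $f$ and the first $\min(\ell,3m)$
rows of $M$, one can compute $Mf$ in $\Ot(m\,b^{\omega-1})$ operations.
\end{Proposition}

\proof If $\ell\le3m$, all rows are known and the direct product costs
$O(mb)$. We now assume $\ell>3m$, and we extend $f$ by zero to $\Z$. Let $p$
be the characteristic of $\K$.

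\emph{First case: $p=0$ or $p\ge m$.} The algorithm is summarized in
Figure~\ref{fig:band}. Choose $w\in\{b,b+1\}$ that is non-zero in $\K$, and
set
$$s=\lceil\ell/w\rceil,\qquad t_\beta=a+\beta w\quad(0\le\beta<s).$$
Since $s\le m$, the $t_\beta$ are distinct in $\K$. So are
$a,a+1,\dots,a+m-1$. For $-b\le h<w+b$, let $v_h\in\K[X]$ be the polynomial
of degree less than $s$ such that
\begin{equation}\label{eq:v}
v_h(t_\beta)=f(t_\beta+h)\qquad(0\le\beta<s).
\end{equation}
For $0\le i<w$, define
\begin{equation}\label{eq:y}
y_i(X)=\sum_{j=-b}^{b}P_j(X+i)\,v_{i+j}(X).
\end{equation}
The degree of $y_i$ is less than $\delta+s\le m$. By~\eqref{eq:v}, we have
$y_i(t_\beta)=(Mf)(t_\beta+i)$ whenever $t_\beta+i\in J$, and every element
of $J$ has this form. It therefore suffices to know $y_i(a+u)$ for
$0\le u<m$ and $0\le i<w$.

For $0\le u<m$, let $z_u$ be the vector given by
$$z_u(a+u+h)=v_h(a+u)\qquad(-b\le h<w+b),$$
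with all other entries zero. Substituting $X=a+u$ in~\eqref{eq:y} gives
\begin{equation}\label{eq:key}
y_i(a+u)=\sum_{j=-b}^{b}P_j(a+u+i)\,z_u(a+u+i+j)=(Mz_u)(a+u+i).
\end{equation}
Thus all the required values come from products by the same matrix $M$.

Split $[0,m)$ into $\lceil m/b\rceil$ intervals of length at most $b$. When
$u$ ranges over the interval that starts at $u_0$, Equation~\eqref{eq:key}
involves only the rows of $M$ in $a+u_0+[0,2b)$ and the columns in
$a+u_0+[-b,3b)$. These rows are among the first $m+2b\le3m$, so they are
known. One product of a $2b\times4b$ matrix by a $4b\times b$ matrix then
gives all the values~\eqref{eq:key} for this interval. As $b\le m$, all
these products together cost $O(m\,b^{\omega-1})$. The remaining work
consists of $O(b)$ evaluations and interpolations in degree less than $m$,
which cost $\Ot(mb)$.

\emph{Second case: $0<p<m$.} Let $w$ be a multiple of $p$ in $[m,2m)$. Then
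$P_j(k+w)=P_j(k)$, so that
$$(Mf)(a+\beta w+i)=\sum_{j=-b}^{b}P_j(a+i)\,f(a+\beta w+i+j)
\qquad(0\le i<w).$$
We thus have to apply the first $w$ rows of $M$ to $\lceil\ell/w\rceil\le b$
vectors. Cutting these rows into groups of $b$ leads to $\lceil w/b\rceil$
products of a $b\times3b$ matrix by a $3b\times b$ matrix. The cost is again
$O(m\,b^{\omega-1})$. \foorp

\begin{figure}[t]
\begin{center}\fbox{\begin{minipage}{11cm}
\begin{center}$\underline{\textsf{BandApply}(M,f)}$\end{center}
\textbf{Input:} the first $3m$ rows of $M$, and the vector $f$\\
\textbf{Output:} $Mf$
\begin{tabbing}
\quad\=\quad\=\kill
{\bf for} $h=-b,\dots,w+b-1$ {\bf do}\\
\> interpolate $v_h$ from the values $f(t_\beta+h)$, $0\le\beta<s$\\
\> $z_u(a+u+h)\leftarrow v_h(a+u)$ for $0\le u<m$\\
{\bf for} each group of $b$ consecutive indices $u$ {\bf do}\\
\> get $Y_{i,u}=(Mz_u)(a+u+i)$, $0\le i<w$, by one matrix product\\
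{\bf for} $i=0,\dots,w-1$ {\bf do}\\
\> interpolate $y_i$ from $y_i(a+u)=Y_{i,u}$, $0\le u<m$\\
\> $R(t_\beta+i)\leftarrow y_i(t_\beta)$ for $0\le\beta<s$\\
{\bf return} $(R(k))_{k\in J}$
\end{tabbing}
\end{minipage}}\end{center}
\caption{The algorithm of Proposition~\ref{prop:band}, in the first case}
\label{fig:band}
\end{figure}

\medskip
The proposition also holds when the $P_j$ are matrices of a fixed size, by
applying it to each entry. The rows that it needs will be supplied by the
next lemma. We say that a matrix has \emph{half-width} $b$ if its entry of
index $(k,k')$ vanishes for $|k-k'|>b$.

\begin{Lemma}\label{lem:tree}
Let $\ell\ge r$. The product of $r$ matrices of size $\ell\times\ell$ and
half-width $\rho$, whose entries are square blocks of a fixed size, can be
computed in $\Ot(\ell\,r^{\omega-1})$ operations.
\end{Lemma}

\proof A matrix of half-width $b=O(\ell)$ is block tridiagonal with blocks
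of size $O(b)$. Two such matrices are thus multiplied in
$O(\ell\,b^{\omega-1})$ operations. In the subproduct tree, the level of
height $i$ has $O(r/2^i)$ nodes of half-width at most $2^i\rho$. It costs
$O(\ell\,r\,2^{i(\omega-2)})$, which is $O(\ell\,r^{\omega-1})$, and there
are $O(\log r)$ levels. \foorp


\section{Table Problem}\label{sec:table}

We now describe a giant step. It starts from the rows
$n_0-\rho+1,\dots,n_0$. It returns the rows $n_0+r-\rho+1,\dots,n_0+r$, and
the required values $T_n(\kappa_n)$ for $n_0<n\le n_0+r$.

\begin{Lemma}\label{lem:giant}
For $1\le r\le\sqrt N$, a giant step costs $\Ot((N+r\delta)\,r^{\omega-2})$
operations, where $\delta=\rho r$ if all $g_n$ equal $1$, and
$\delta=2\rho r(\rho r+1)$ in general.
\end{Lemma}

\proof Set $b=\rho r$ and
$$J=[\lambda_{n_0+1}+2b,\ \mu_{n_0+1}-2b].$$

\emph{Cells near the boundary or the path.} Each required cell whose column
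is outside $J$, and each required cell on the path, is within distance $2b$
of one of the columns $\lambda_{n_0+1}$, $\mu_{n_0+1}$, $\kappa_{n_0+1}$. In
the rows $n_0+1,\dots,n_0+r$, it depends only on cells within distance $3b$
of these three columns. We compute these $O(r^2)$ cells directly
by~\eqref{eq:table}. If $J$ is empty, we are done.

\emph{The transition matrix.} Assume that $J$ is not empty, and write
$J^+=J+[-b,b]$. Since $(\lambda_n)$ and $(\mu_n)$ are paths, $J^+\subset I_n$
for $n_0<n\le n_0+r$. Let $U_n(k)\in\K^{e\rho}$ be the concatenation of
$T_n(k),\dots,T_{n-\rho+1}(k)$. For these $n$ and for $k\in J^+$,
Equation~\eqref{eq:table} takes the first order form
$$g_n(k)\,U_n(k)=\sum_{j=-\rho}^{\rho}B_{n,j}(k)\,U_{n-1}(k+j),$$
where the $B_{n,j}$ are polynomial matrices of degree at most $\rho$. The
vectors $U_{n_0}(k)$ are known for $k\in J^+$. Iterating, we obtain for
$k\in J$
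$$U_{n_0+r}(k)=\sum_{j=-b}^{b}M(k,k+j)\,U_{n_0}(k+j),$$
with
\begin{equation}\label{eq:paths}
M(k,k+j)=\sum_{h_0,\dots,h_r}\ \prod_{t=r}^{1}
\frac{B_{n_0+t,\;h_{t-1}-h_t}(k+h_t)}{g_{n_0+t}(k+h_t)}.
\end{equation}
The sum is over the integer sequences with $h_r=0$, $h_0=j$ and
$|h_{t-1}-h_t|\le\rho$, and the factors are ordered by decreasing $t$. In
particular $|h_t|\le b$, so that $k+h_t\in J^+$. Define
\begin{equation}\label{eq:Delta}
G(X)=\prod_{t=1}^{r}g_{n_0+t}(X),\qquad \Delta(X)=\prod_{h=-b}^{b}G(X+h).
\end{equation}
The polynomial $G$ has no zero on $J^+$, so $\Delta$ has none on $J$.
Moreover, $\Delta(X)$ is a multiple of $\prod_t g_{n_0+t}(X+h_t)$ for each
sequence in~\eqref{eq:paths}. It follows that
$$\Delta(k)\,M(k,k+j)=P_j(k)\qquad(k\in J,\ |j|\le b)$$
for some polynomial matrices $P_j$ of degree at most $\deg\Delta+b$. This
degree is at most $\delta$, because $\deg\Delta\le b(2b+1)$ in general and
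$\Delta=1$ when all $g_n$ equal $1$. Note also that $\delta\ge b$.

\emph{Applying it.} We compute $G$ and its values on $J^+$ in $\Ot(N)$
operations. The values of $\Delta$ on $J$ follow in $O(N)$ operations, by
means of the relation
$$\Delta(k+1)=\Delta(k)\,G(k+b+1)/G(k-b).$$
Let $m=\delta+\lceil|J|/b\rceil$, and let $W$ consist of the first
$\min(|J|,3m)$ elements of $J$. By~\eqref{eq:paths}, the rows of $M$ indexed
by $W$ are rows of a product of $r$ matrices of half-width $\rho$, all
indexed by the interval $W+[-b,b]$. This interval has at least $r$ and at
most $O(m)$ elements. Lemma~\ref{lem:tree} thus gives these rows in
$\Ot(m\,r^{\omega-1})$ operations.

We multiply them by the values $\Delta(k)$ and apply
Proposition~\ref{prop:band}. This yields $\Delta(k)\,U_{n_0+r}(k)$ for all
$k\in J$, in $\Ot(m\,r^{\omega-1})$ operations, and it remains to divide by
$\Delta(k)$. The conclusion follows from $mr=O(N+r\delta)$. \foorp

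\paragraph*{Proof of Theorem~\ref{thm:table}.}
We perform $\lfloor N/r\rfloor$ giant steps, and we fill the remaining rows
directly in $O(rN)$ operations. We take $r=\lfloor N^{1/2}\rfloor$ if all
$g_n$ equal $1$, and $r=\lfloor N^{1/3}\rfloor$ otherwise. In both cases
$r\delta=O(N)$, so the total cost is $\Ot(N^2r^{\omega-3}+rN)$. This is
$\Ot(N^{(\omega+1)/2})$ in the first case and $\Ot(N^{1+\omega/3})$ in the
second. \foorp

\medskip
The same bounds hold for a table with fewer than $N$ rows, by stopping
earlier. They also hold if the $I_n$ lie in any interval of length $N$, by
translating $k$.

Recurrences in two indices are often not presented row by row. Bousquet-M\'elou
and Petkov\v{s}ek~\cite{BMP} show that a recurrence on a quadrant is well
founded when its shifts satisfy the half-plane condition below. All such
recurrences are covered.

\begin{Corollary}\label{cor:quadrant}
Fix a finite set $H\subset\Z^2$, a point $\mathbf s\in\N^2$ with
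$\mathbf s+H\subset\N^2$, and bivariate polynomials $g$ and $c_{\mathbf h}$,
for $\mathbf h\in H$. Assume that $g$ has no zero on $\mathbf s+\N^2$, and
that some vector $\mathbf v$ with positive coordinates satisfies
$\mathbf v\cdot\mathbf h<0$ for all $\mathbf h\in H$. Let $A:\N^2\to\K$
satisfy
$$g(\mathbf p)\,A(\mathbf p)=\sum_{\mathbf h\in H}c_{\mathbf h}(\mathbf p)\,
A(\mathbf p+\mathbf h)\qquad(\mathbf p\in\mathbf s+\N^2),$$
its other values being given. Then any one value $A(\mathbf p)$ with
$\mathbf p\in[0,N]^2$, and the whole diagonal $A(0,0),\dots,A(N,N)$, can be
computed in $\Ot(N^{1+\omega/3})$ operations. If $g=1$, then
$\Ot(N^{(\omega+1)/2})$ operations suffice.
\end{Corollary}

\proof The condition on $\mathbf v$ is open and homogeneous, so we may take
its coordinates to be coprime positive integers. Complete $\mathbf v$ to a
basis $(\mathbf v,\mathbf v')$ of $\Z^2$, and use the coordinates
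$n=\mathbf v\cdot(\mathbf p-\mathbf s)+1$ and
$k=\mathbf v'\cdot(\mathbf p-\mathbf s)$. Every shift in $H$ decreases $n$,
and the coefficients remain polynomials. The quadrant becomes the set of
integer points with $n\ge1$ and $\sigma(n-1)\le k\le\sigma'(n-1)$, for some
rational numbers $\sigma<\sigma'$. For $\rho$ large enough, we obtain a
table of size $O(N)$. A given point can be placed in its last row, and the
diagonal lies on a path. \foorp


\section{Expansion and Decomposition Problems}\label{sec:conv}

Let $T_n(k)$ be the coefficient of $x^k$ in $F_n$. It is zero unless
$0\le k\le n$, and $T_n(n)\neq0$. For every $k\in\Z$, the coefficient of
$x^k$ in $x^a\,d^bF_n/dx^b$ is
$$(k-a+1)(k-a+2)\cdots(k-a+b)\;T_n(k-a+b).$$
Hence~\eqref{eq:diff} implies~\eqref{eq:table}, with $e=1$, $I_n=[0,n]$ and
$g_n=1$. We prove a slightly more general statement, which allows
denominators.

\begin{Proposition}\label{prop:conv}
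Let $F_0=1$ and $F_n=0$ for $n<0$. Assume that $\deg F_n=n$ for $n\ge 1$,
and that the coefficients $T_n(k)$ of the $F_n$ satisfy~\eqref{eq:table}
with $e=1$ and $I_n=[0,n]$. Then \emph{$\E_N$} and \emph{$\D_N$} can be
solved in $\Ot(N^\gamma)$ operations, where $\gamma=(\omega+1)/2$ if all
$g_n$ equal $1$, and $\gamma=1+\omega/3$ in general.
\end{Proposition}

\proof \emph{Expansion.} The partial sums $S_n(k)=\sum_{t\le n}\alpha_tT_t(k)$
satisfy
\begin{equation}\label{eq:sum}
g_n(k)\,S_n(k)=g_n(k)\,S_{n-1}(k)+\alpha_n\sum_{i,j}C_{n,i,j}(k)\,T_{n-i}(k+j)
\end{equation}
for $k\in[0,n]$, and they vanish outside this interval. The pairs
$(T_n(k),S_n(k))$ thus form a table with $e=2$. Theorem~\ref{thm:table}
gives its row $N-1$, which contains the answer.

\emph{Decomposition.} For $n_0,\nu\ge1$, the procedure $\So(n_0,\nu)$ of
Figure~\ref{fig:solve} solves the triangular system
\begin{equation}\label{eq:system}
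\sum_{n=n_0}^{n_0+\nu-1}\alpha_n\,T_n(k)=u_k\qquad(n_0\le k<n_0+\nu).
\end{equation}
Besides the $u_k$, it receives the values $T_n(k)$ for $n_0-\rho\le n<n_0$
and $k\ge n_0-\rho\nu$. Since $T_n(k)=0$ for $k>n$, these are $O(\nu)$
scalars.

Let $\widehat T$ be the table defined by~\eqref{eq:table} for
$n_0\le n<n_0+\nu$ and $\max(0,n_0-\rho\nu)\le k\le n$. Its initial values
are the values received, and zero elsewhere. Up to translation, it has size
$O(\nu)$. Equation~\eqref{eq:table} reaches at most $\rho$ columns to the
left, so induction on $n$ shows that, for $n_0\le n<n_0+\nu$,
\begin{equation}\label{eq:valid}
\widehat T_n(k)=T_n(k)\qquad\text{if}\quad k\ge n_0-\rho\nu+\rho(n-n_0+1).
\end{equation}
In particular, the two tables agree in all these rows for $k\ge n_0$.

If $\nu=1$, we compute $T_{n_0}(n_0)=\widehat T_{n_0}(n_0)$ and divide by
it. Otherwise, put $\nu_1=\lfloor\nu/2\rfloor$, $\nu_2=\nu-\nu_1$ and
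$n_1=n_0+\nu_1$. The equations~\eqref{eq:system} with $k\ge n_1$ involve
only the $\alpha_n$ with $n\ge n_1$, so they form an instance of
$\So(n_1,\nu_2)$. This call needs $T_n(k)$ for $n_1-\rho\le n<n_1$ and
$k\ge n_1-\rho\nu_2$. For $n<n_0$, these values were received. For
$n_0\le n<n_1$, the threshold in~\eqref{eq:valid} is at most
$n_0-\rho\nu_2$. They can therefore be read from the last rows of
$\widehat T$ stopped at row $n_1-1$.

Once these $\alpha_n$ are known, we apply~\eqref{eq:sum} to $\widehat T$,
with the other $\alpha_n$ set to zero. By~\eqref{eq:valid}, this gives
$\sum_{n=n_1}^{n_0+\nu-1}\alpha_nT_n(k)$ for $n_0\le k<n_1$. Subtracting it
from $u_k$ leaves an instance of $\So(n_0,\nu_1)$, for which all the
required values of $T$ were received.

Apart from the two recursive calls, we have solved two table problems of
size $O(\nu)$. The cost $c(\nu)$ thus satisfies
$c(\nu)\le c(\nu_1)+c(\nu_2)+\Ot(\nu^\gamma)$. As $\gamma>1$, we get
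$c(\nu)=\Ot(\nu^\gamma)$.

Finally, to decompose $\sum_{k<N}u_kx^k$, we call $\So(1,N-1)$, which gives
$\alpha_1,\dots,\alpha_{N-1}$. One more expansion gives
$\alpha_0=u_0-\sum_{n\ge1}\alpha_nT_n(0)$. \foorp

\begin{figure}[t]
\begin{center}\fbox{\begin{minipage}{11cm}
\begin{center}$\underline{\So(n_0,\nu)}$\end{center}
\textbf{Input:} $u_{n_0},\dots,u_{n_0+\nu-1}$, and $T_n(k)$ for
$n_0-\rho\le n<n_0$, $k\ge n_0-\rho\nu$\\
\textbf{Output:} the solution $\alpha_{n_0},\dots,\alpha_{n_0+\nu-1}$
of~\eqref{eq:system}
\begin{tabbing}
\quad\=\quad\=\kill
{\bf if} $\nu=1$ {\bf return} $u_{n_0}/\widehat T_{n_0}(n_0)$\\
$\nu_1\leftarrow\lfloor\nu/2\rfloor$;\quad $\nu_2\leftarrow\nu-\nu_1$;\quad
$n_1\leftarrow n_0+\nu_1$\\
compute the rows $n_1-\rho,\dots,n_1-1$ of $\widehat T$\\
$\alpha_{n_1},\dots,\alpha_{n_0+\nu-1}\leftarrow\So(n_1,\nu_2)$\\
$u_k\leftarrow u_k-\sum_{n\ge n_1}\alpha_n\widehat T_n(k)$ for
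$n_0\le k<n_1$, using~\eqref{eq:sum}\\
$\alpha_{n_0},\dots,\alpha_{n_1-1}\leftarrow\So(n_0,\nu_1)$\\
{\bf return} $\alpha_{n_0},\dots,\alpha_{n_0+\nu-1}$
\end{tabbing}
\end{minipage}}\end{center}
\caption{The recursive procedure for Problem $\D_N$}
\label{fig:solve}
\end{figure}

\paragraph*{Proof of Theorem~\ref{thm:conv}.}
Apply Proposition~\ref{prop:conv} to the table described at the beginning of
this section, for which $g_n=1$. \foorp

\paragraph*{The $q$-analogue.}
Theorem~\ref{thm:table} and Proposition~\ref{prop:conv} remain true if $g_n$
and $C_{n,i,j}$ are evaluated at $q^k$ instead of $k$, provided that
$q\in\K^*$ has multiplicative order greater than $N$. In the proofs, each
evaluation point $t$ becomes $q^t$ and each substitution $X\mapsto X+h$
becomes $X\mapsto q^hX$. Within each of the two sets of nodes in
Proposition~\ref{prop:band}, the indices differ by at most $N$, so the nodes
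are distinct. Its first case thus always applies, with $w=b$.


\section{More Indices}\label{sec:dim}

In this section, $k$ ranges over $\Z^d$ for a fixed $d\ge1$. We
consider~\eqref{eq:table} with $I_n=[0,N]^d$ and with $j$ ranging over
$[-\rho,\rho]^d$. The $g_n$ and $C_{n,i,j}$ are now polynomials in $d$
variables of total degree at most $\rho$, and $g_n$ has no zero on $I_n$.
Filling the table takes $O(N^{d+1})$ operations.

\begin{Theorem}\label{thm:dim}
Let $\K$ have characteristic zero. For every $d$, there exists $\eta>0$ such
that, for fixed $\rho$ and $e$, row $N$ of such a table can be computed in
$O(N^{d+1-\eta})$ operations.
\end{Theorem}

We use the following result of Lotti and Romani~\cite{LoRo}. For every
$\varepsilon>0$, there is an integer $\theta$ such that a $\nu\times\nu$
matrix can be multiplied by a $\nu\times\nu^\theta$ matrix in
$O(\nu^{\theta+1+\varepsilon})$ operations. To benefit from it, we take
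blocks that are much longer than the width of the band.

\medskip
\proof Take $\theta$ corresponding to $\varepsilon=1/(2d)$, and set
$$\tau=\frac1{2\max(\theta,d+1)},\qquad r=\lceil N^\tau\rceil,\qquad b=\rho r.$$
We may assume that $N$ is large. We show that a giant step of $r$ rows costs
$\Ot(N^dr^{1/2})$.

Let $J=[b,N-b]^d$. The cells outside $J$ depend only on cells within
distance $2b$ of the boundary. We compute those directly, in
$O(r^2N^{d-1})=O(N^d)$ operations.

On $J$, formulas~\eqref{eq:paths} and~\eqref{eq:Delta} hold with indices in
$\Z^d$, the product defining $\Delta$ being over $h\in[-b,b]^d$. Thus
$\Delta(k)M(k,k+j)=P_j(k)$, where $P_j$ has degree at most
$\delta=O(r^{d+1})=O(\sqrt N)$. The coefficients of $G$ are found naively in
$O(r^{d+1})$ operations. Its values on $[0,N]^d$, and then those of $\Delta$
on $J$, are obtained one variable at a time in $\Ot(N^d)$ operations. It
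remains to apply the matrix $M'$ with entries $P_j(k)$ to a vector $f$. As
before, we may suppose that its entries are scalars.

Set
$$w=\lceil\sqrt N\rceil,\qquad s=\lceil N/w\rceil,\qquad m=\delta+s=O(w),$$
and let $a=(b,\dots,b)$ and $t_\beta=a+w\beta$ for $\beta\in[0,s)^d$. For
$h\in[-b,w+b)^d$, define $v_h$ by~\eqref{eq:v}, with degree less than $s$ in
each variable. For $i\in[0,w)^d$, define $y_i$ by~\eqref{eq:y}; it has
degree less than $m$ in each variable. For $u\in[0,m)^d$, define $z_u$ as in
Section~\ref{sec:band}. We have again
$$y_i(t_\beta)=(M'f)(t_\beta+i),\qquad y_i(a+u)=(M'z_u)(a+u+i),$$
the first equality holding when $t_\beta+i\in J$. There are $O(w^d)$
polynomials to evaluate and interpolate, on product grids with $O(w^d)$
points. This costs $\Ot(N^d)$.

The second equality involves only the rows of $M'$ in the cube
$W=a+[0,m+w)^d$, which is contained in $J$. Each of them is computed in
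$O(r^{d+1})$ operations, by multiplying a row vector successively by the $r$
transition matrices. The total for all these rows is
$O(N^{d/2}\sqrt N)=O(N^d)$.

Finally, cover $W$ by $O((w/r)^d)$ cubes of side $r$. The rows of $M'$ in
one cube involve at most $\nu=(r+2b)^d$ columns. Applying these rows to all
the $z_u$ is a product of a $\nu\times\nu$ matrix by a $\nu\times m^d$
matrix. Both $m^d$ and $\nu^\theta$ are $O(w^d)$, so this product costs
$$O\big(\lceil m^d/\nu^\theta\rceil\,\nu^{\theta+1+\varepsilon}\big)
=O(w^d\nu^{1+\varepsilon})=O(w^dr^{d+1/2}).$$
Summing over the cubes gives $O(N^dr^{1/2})$, as claimed.

We perform $\lfloor N/r\rfloor$ giant steps and fill the remaining rows
directly. The total cost is $\Ot(N^{d+1-\tau/2}+N^{d+\tau})$. Since
$\tau\le1/4$, any $\eta<\tau/2$ is suitable. \foorp


\section{Lower Bounds}\label{sec:lower}

We first show that matrix multiplication is inherent in the table problem.
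The proof runs the argument of Proposition~\ref{prop:band} backwards, in the
spirit of~\cite{BCL}.

\begin{Proposition}\label{prop:mm}
Let $\K$ have characteristic zero and let $\gamma\ge1$. Suppose that
\emph{$\T_N$}, with $e=3$, $\rho=1$ and $g_n=1$, can be solved in
$O(N^\gamma)$ operations. Then $\nu\times\nu$ matrices can be multiplied in
$\Ot(\nu^{2\gamma})$ operations.
\end{Proposition}

\proof Let $A$ and $B$ be the two matrices, with indices in $[0,\nu)$. By
interpolation, we find polynomials $P_j$ ($0\le j<2\nu$) and $v_h$
($0\le h<4\nu$), of degree less than $\nu$, such that for $0\le k,u<\nu$,
$$P_j(k)=A_{k,\,k+j-\nu},\qquad v_h(-u)=B_{h-u-\nu,\,u}.$$
Here an entry with an index out of range is read as zero. For $0\le i<2\nu$,
put $y_i(X)=\sum_jP_j(X+i)\,v_{i+j}(X)$. This polynomial has degree less
than $2\nu$, and
$$y_{u+k}(-u)=\sum_jA_{k,\,k+j-\nu}\,B_{k+j-\nu,\,u}=(AB)_{k,u}.$$

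Define $f(4\nu\beta+h)=v_h(4\nu\beta)$ for $0\le\beta<2\nu$ and
$0\le h<4\nu$, and let $f$ vanish elsewhere. The vector
$R(k)=\sum_jP_j(k)f(k+j)$ satisfies $R(4\nu\beta+i)=y_i(4\nu\beta)$. Hence
$R$ determines the $y_i$, and then $AB$. All the evaluations and
interpolations so far cost $\Ot(\nu^2)$.

To compute $R$, write $P_j=\sum_tp_{j,t}X^t$. Consider a table with three
components $(Y,Y',Z)$, starting from $(f,f,0)$. For each
$j=0,\dots,2\nu-1$, we apply the steps
$$(Y,Y',Z)(k)\leftarrow\big(Y(k),\ kY'(k),\ Z(k)+p_{j,t}Y'(k)\big)
\qquad(t=0,\dots,\nu-1),$$
followed by the step $(Y,Y',Z)(k)\leftarrow(Y(k+1),Y(k+1),Z(k))$. At the
end, $Z=R$. After padding with identity steps, this is a table of size
$8\nu^2$. \foorp

\medskip
In particular, a nearly linear time algorithm for tables would show that the
exponent of matrix multiplication is $2$. If $\omega_0$ denotes that
exponent, then the best exponent for $\T_N$ with $g_n=1$, in characteristic
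zero and for any fixed $e\ge3$ and $\rho\ge1$, lies between $\omega_0/2$ and
$(\omega_0+1)/2$. We do not know where it lies in this interval.

Theorem~\ref{thm:table} allows any dependence on $n$. We conclude by showing
that, conditionally, this cannot be allowed for $k$ at the same time. Call a
table \emph{separable} if $g_n=1$ and each entry of $C_{n,i,j}(k)$ is a sum
of at most two products $\varphi(n)\psi(k)$, where the sequences $\varphi$
and $\psi$ are arbitrary and given as input. The input still has size
$O(N)$.

\begin{Proposition}\label{prop:seth}
Let $0<\varepsilon\le1$. Suppose that an algorithm computes the last row of
any separable table of size $N$ over $\mathbb F_p$, with $e=3$ and $\rho=1$,
in time $N^{2-\varepsilon}(\log p)^{O(1)}$. Then the Strong Exponential Time
Hypothesis is false.
\end{Proposition}

\proof Let $u^{(0)},\dots,u^{(\nu-1)}$ and $v^{(0)},\dots,v^{(\nu-1)}$ be
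vectors in $\{0,1\}^D$. By a reduction due to Williams~\cite{Williams}, it
suffices to decide in time $\Ot((\nu D)^{2-\varepsilon})$ whether some
$u^{(a)}$ is orthogonal, over $\Z$, to some $v^{(c)}$.

Put $L=D+1$ and $N=\nu L$, and choose a prime $p$ with $\nu<p\le2\nu$. For
$0\le a,c<\nu$ and $1\le i\le D$, set $\psi(aL+i)=u^{(a)}_i$ and
$\varphi(cL+i)=v^{(c)}_i$, and let $\varphi$ and $\psi$ vanish elsewhere.
Let $\chi$ be the indicator function of the multiples of $L$. For
$0\le k<N$, define $Y_0(k)=\chi(k)$, $Z_0(k)=0$ and
\begin{align*}
Y_n(k)&=\chi(n)\chi(k)+(1-\chi(n))\,(1-\varphi(n)\psi(k))\,Y_{n-1}(k-1),\\
Z_n(k)&=Z_{n-1}(k)+\chi(n)\,Y_{n-1}(k),
\end{align*}
with $Y_n(-1)=0$. Adding a third component equal to $1$ makes this a
separable table. By induction on $i\le D$, we have
$$Y_{cL+i}(aL+i)=\prod_{t=1}^{i}\big(1-u^{(a)}_tv^{(c)}_t\big).$$
Therefore $Z_N(aL+D)$ is the number of $c$ such that $v^{(c)}$ is orthogonal
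to $u^{(a)}$. This number is less than $p$, so the last row gives the
answer. \foorp


\end{document}
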